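# Limits of Game-Theoretic Activation in Reducing Epidemic Size over Dynamical Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the nodes of an activity-driven network decide selfishly whether to interact, a large loss upon infection flattens the epidemic curve. We ask how many infections this prevents. We study the discrete-time, degree-based mean-field approximation of the SIR epidemic under the quantal response activation of Hota, Sneh and Gupta. When infected nodes isolate and the time step satisfies an explicit bound, we prove that the final size is at least one half of the classical final size of the unmitigated epidemic. This holds for every degree distribution, loss and rationality parameter, and the constant is optimal. We also show that the final size is at least the endemic prevalence of the SIS epidemic on the same network, divided by an explicit factor. Under exact information, this factor tends to one as the time step and the activation probability of infected nodes vanish. We then exhibit networks on which selfish activation averts a vanishing fraction of the infections, while a rule that treats all degrees alike averts almost all of them. Finally, we show that no positive constant can replace one half when infections are asymptomatic.

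## 1. Introduction

People reduce their contacts when an infection becomes widespread, and those with many contacts have the strongest reason to do so. Hota, Sneh and Gupta [1] captured this in a game on an activity-driven network. At its equilibrium, a susceptible node of degree $d$ withdraws once the prevalence passes a level proportional to $1/(Ld)$, where $L$ is the loss upon infection. Their simulations show that a larger loss gives a lower and longer epidemic.

A lower curve need not mean fewer infections. In this work, we therefore ask: *what fraction of the infections can selfish activation avert?* The answer depends on the order in which nodes withdraw. Nodes of high degree leave first and return last, although their immunity is the most valuable to the population. We show that this order imposes a limit that does not depend on the degree distribution.

### 1.1. Related work

Activity-driven networks were introduced in [2], and an adaptive discrete-time SIS epidemic on them was analyzed in [3]. The game in [1] adds heterogeneous degrees and the quantal response equilibrium (QRE) of [4]. That paper characterizes the closed-loop equilibria of the SIS epidemic under full rationality. It studies the closed-loop SIR and SAIR epidemics by simulation and does not address their final size.

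For a homogeneous population, equilibrium distancing and its effect on the peak and the final size are studied in [6, 7, 8, 9]. There our question has an easy answer. If contacts resume as prevalence vanishes, the epidemic must reach the herd immunity level $1-1/R_0$. This level is at least half of the unmitigated final size, and the ratio tends to one half as $R_0\downarrow1$, as already found in [5]. Final size bounds under constant contact reductions appear in [10].

This argument breaks down in a heterogeneous population. Distancing that scales all contacts equally lets the disease immunize the most exposed nodes first, which lowers the herd immunity level [11, 12]. Equilibrium distancing on heterogeneous networks is studied in [13], with activity levels chosen for the duration of an outbreak. Distancing by rewiring can even enlarge the epidemic [14]. The closest precedent for our use of the SIS model is [15], which proves that vaccinating according to the SIS endemic equilibrium achieves herd immunity exactly. That is a static statement about one allocation of immunity, and other allocations can be much cheaper.

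We are not aware of an earlier result that bounds the fraction of infections averted by equilibrium distancing uniformly over degree distributions. Our proof combines a single-crossing argument with an integral term of Lur'e type, a device borrowed from absolute stability theory [16, Section 7.1].

### 1.2. Summary of contributions

Section 2 states the mean-field model, to which all our results refer, and defines two benchmarks. These are the classical final size $z^*$ and the SIS endemic prevalence $\bar x^*$, both computed with infected nodes isolated.

In Section 3, we prove that the final size $z$ satisfies $z\ge\bar x^*/(M+\mu)$. Here $M$ accounts for the time step and for errors in the information available to the nodes, and $\mu$ is proportional to the activation probability of infected nodes. When infected nodes isolate and $M\le2$, we prove $z\ge z^*/2$. We then show that both bounds are tight.

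In Section 4, we identify what causes the limit. On a network with two degrees, selfish activation can avert almost nothing while degree-blind distancing averts almost everything. In contrast, when infected nodes are unaware of their state, selfish activation can avert almost every infection.

## 2. Activity-Driven SIR Epidemic under Game-Theoretic Activation

### 2.1. Closed-loop dynamics

Let $\mathcal D\subseteq\{1,\dots,d_{\max}\}$ be the set of degrees, $m_d>0$ the proportion of nodes with degree $d$, and $d_{\rm avg}=\sum_d m_dd$. A node of degree $d$ that activates links to $d$ random nodes for one time step. The infection and recovery probabilities are $\beta$ and $\delta$. Let $s_d(k)$ and $x_d(k)$ be the susceptible and infected proportions among nodes of degree $d$, and let $\bar x(k)=\sum_d m_dx_d(k)$.

For a large number of nodes, the degree-based mean-field approximation of the activity-driven SIR (A-SIR) epidemic in [1] is

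$$
\begin{aligned}
s_d(k+1)&=(1-f_d(k))\,s_d(k),\\
x_d(k+1)&=(1-\delta)x_d(k)+f_d(k)s_d(k),\\
f_d(k)&=\beta d\,\pi_{d,\mathtt S}(k)\,\bar x(k)+\beta\sum_{t\in\mathcal D}m_t\,t\,\pi_{t,\mathtt X}(k)\,x_t(k).
\end{aligned}\tag{2.1}
$$

Here $\pi_{d,\mathtt S}$ and $\pi_{d,\mathtt X}$ are the activation probabilities of susceptible and infected nodes. Let $\lambda>0$ be the rationality parameter and $c$ the penalty on infected nodes that activate. The QRE found in [1] is $\pi_{d,\mathtt S}(k)=\pi_0\,\phi(L\beta d\,\bar x(k))$ and $\pi_{d,\mathtt X}=\pi_c$, where

$$
\pi_0=\frac{1}{1+e^{-\lambda}},\qquad \phi(u)=\frac{1+e^{-\lambda}}{1+e^{\lambda(u-1)}},\qquad \pi_c=\frac{1}{1+e^{\lambda(c-1)}}.\tag{2.2}
$$

For $\lambda=\infty$, we have $\pi_0=1$, and $\phi(u)$ equals $1$, $\frac12$ and $0$ for $u<1$, $u=1$ and $u>1$, respectively. We say that infected nodes *isolate* if $\pi_c=0$. This is the case when $\lambda=\infty$ and $c>1$, and for every $\lambda$ when $c=\infty$.

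Our proofs use only the shape of $\phi$.

**Definition 2.1.** A *response* is a nonincreasing function $\phi:[0,\infty)\to[0,1]$ that is continuous at $0$, satisfies $\phi(0)=1$, and has a convex reciprocal $1/\phi:[0,\infty)\to[1,\infty]$. It is *log-concave* if $-\log\phi$ is convex. □

The function $\phi$ in (2.2) is a log-concave response for every $\lambda\in(0,\infty]$. We write

$$R_d:=\frac{\beta\pi_0d}{\delta},\qquad R_0:=\sum_d m_dR_d,\qquad \rho_d(k):=m_dR_ds_d(k).$$

**Assumption 2.2.** The following hold.

1. The parameters satisfy $\beta,\delta\in(0,1)$, $L\ge0$, $\pi_0\in(0,1]$, $\pi_c\in[0,1]$ and $\beta(\pi_0+\pi_c)d_{\max}\le1$.
2. We have $\pi_{d,\mathtt X}=\pi_c$ and $\pi_{d,\mathtt S}(k)=\pi_0\phi(L\beta d\,\hat x_d(k))$, where $\phi$ is a response. The estimates $\hat x_d(k)\in[\bar x(k)/\omega,\ \bar x(k)]$ are arbitrary, and $\omega\ge1$ is a constant.
3. The initial state satisfies $s_d(0),x_d(0)\ge0$, $s_d(0)+x_d(0)\le1$, $\bar x(0)>0$ and $\sum_d\rho_d(0)>1$. □

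The first condition keeps $f_d(k)$ in $[0,1]$. The setting of [1] is $\omega=1$. It follows from (2.1) that

$$
(1-\delta)\bar x(k)\le\bar x(k+1)\le\Gamma\bar x(k),\qquad \Gamma:=1-\delta+\beta(\pi_0d_{\rm avg}+\pi_cd_{\max})>1.\tag{2.3}
$$

**Remark 2.3.** A constant bias in the estimates can be absorbed into $L$. Hence, by (2.3), information delayed by at most $J$ steps is covered with $\omega=(\Gamma/(1-\delta))^J$. □

### 2.2. Final size and benchmarks

The *final size* is the proportion of nodes that are infected at some time $k\ge0$. Summing (2.1) over $k$ shows that it equals

$$
z:=\bar x(0)+\sum_d m_d\big(s_d(0)-s_d(\infty)\big)=\delta\sum_{k\ge0}\bar x(k).\tag{2.4}
$$

In particular, $\bar x(k)\to0$. We denote the final size for $L=0$ by $z_0$ and call this epidemic *unmitigated*.

Let $z^*$ and $\bar x^*$ be the unique positive solutions of

$$
z^*=\sum_d m_ds_d(0)\big(1-e^{-R_dz^*}\big),\qquad \sum_d\frac{m_ds_d(0)R_d}{1+R_d\bar x^*}=1.\tag{2.5}
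$$

Both lie in $(0,1)$. The first equation is the classical final size relation.

By a *seed* $\epsilon$ we mean the initial state $x_d(0)=\epsilon=1-s_d(0)$ for all $d$. As $\epsilon\to0$, the benchmarks converge to their values $z^*_\circ$ and $\bar x^*_\circ$ at $s_d(0)\equiv1$. The number $\bar x^*_\circ$ is the endemic prevalence of the activity-driven SIS (A-SIS) epidemic when susceptible nodes always activate with probability $\pi_0$ and infected nodes isolate. For $\pi_0=1$, it is denoted by $\bar x^*(\mathcal D)$ in [1].

The next two lemmas are elementary, and are proved in Appendix A.

**Lemma 2.4.** *Under Assumption 2.2, the following hold.*

1. *$\sum_d\rho_d(\infty)\le1$.*
2. *$z^*\le2\bar x^*$.*
3. *If $\pi_c=0$, then $z_0\ge z^*$ and $\limsup_{\epsilon\to0}\sup_{L\ge0}z\le z^*_\circ/(1-\delta)$.*

**Lemma 2.5.** *Consider (2.1) with $f_d(k)\le1$ and $L>0$. Let $\phi$ be a response with $\phi(u)\to0$ as $u\to\infty$. If all activation probabilities at time $k$ are at most $\phi(L\beta\bar x(k))$, then $\sup_k\bar x(k)\le\max\{\bar x(0),C/L\}$, where $C$ depends only on $\beta,\delta,d_{\max}$ and $\phi$.*

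Thus, when infected nodes isolate, a large loss and a small seed make the peak arbitrarily low.

## 3. How Many Infections Does Selfish Activation Avert?

### 3.1. Lower bounds on the final size

We define

$$
M:=\frac{\omega\,\Gamma}{(1-\delta)^2},\qquad \mu:=\pi_cd_{\max}\Big(\frac1{\pi_0}+\frac\beta\delta\Big).
$$

Shortening the time step multiplies $\beta$ and $\delta$ by a common factor. This leaves $z^*$, $\bar x^*$ and $\mu$ unchanged, and $M\to\omega$ as the factor tends to zero. At the QRE, $\mu\le e^{-\lambda(c-1)}d_{\max}(2+\beta/\delta)$. We now state our main results.

**Theorem 3.1.** *Under Assumption 2.2, for every loss $L\ge0$,*

$$z\ \ge\ \frac{\bar x^*}{M+\mu}\ \ge\ \frac{z^*}{2(M+\mu)}.$$

**Theorem 3.2.** *Under Assumption 2.2, suppose that $\phi$ is log-concave, $\pi_c=0$ and $M\le2$. Then, for every loss $L\ge0$,*

$$z\ \ge\ \frac{z^*}{2}.$$

When $\omega=1$ and $\pi_c=0$, the condition $M\le2$ holds whenever $\beta d_{\rm avg}+3\delta\le1$. Together with part 3 of Lemma 2.4, Theorem 3.2 also gives a comparison with the unmitigated discrete-time dynamics.

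**Corollary 3.3.** *Consider the QRE with $\lambda\in(0,\infty]$. Suppose that infected nodes isolate, $R_0>1$, $\beta d_{\max}\le1$ and $\beta d_{\rm avg}+3\delta\le1$. Then*

$$\liminf_{\epsilon\to0}\ \inf_{L\ge0}\ \frac{z}{z_0}\ \ge\ \frac{1-\delta}{2}.$$

### 3.2. A Lyapunov bound

Both theorems follow by comparing the response with a reference curve.

**Definition 3.4.** A *profile* for $\phi$ is a continuous function $\psi:[0,\infty)\to(0,1]$ with $\psi(0)=1$ and the following properties.

- (P1) $\psi$ is strictly decreasing, and $\chi:=1/\psi$ is convex.
- (P2) $g(v):=v\psi(v)$ is nondecreasing and at most $1$.
- (P3) For every $b\ge0$ and $0<w<w'$, if $\phi(bw)<\psi(w)$, then $\phi(bw')<\psi(w')$. □

Property (P3) expresses that nodes of high degree withdraw first. We write $\chi[v',v]:=(\chi(v)-\chi(v'))/(v-v')$.

Given a profile and a number $T>0$, we define

$$
\tau_k:=T-\delta\sum_{j<k}\bar x(j),\qquad \xi_k:=\frac{\bar x(k)}{\tau_k},\qquad V_k:=\sum_d\rho_d(k)\psi(R_d\tau_k)-1,
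$$

the last two whenever $\tau_k>0$. Thus $\tau_k$ is what remains of a budget of $T$ recoveries. For $\psi(v)=1/(1+v)$, the inequality $V_k\ge0$ says that the remaining susceptible nodes could sustain an SIS prevalence of at least $\tau_k$.

When $k$ is fixed, we drop it from the notation and mark values at time $k+1$ with a prime. We set

$$h:=\delta\bar x=\tau-\tau',\qquad v_d:=R_d\tau,\qquad v_d':=R_d\tau',\qquad p_d:=\frac{f_d}{hR_d}.$$

**Lemma 3.5.** *If $\tau'>0$, then*

$$
\frac{\tau'}{h}(V'-V)=\sum_d\rho_d\,g(v_d')\big(\psi(v_d)\chi[v_d',v_d]-p_d\big),\tag{3.1}
$$

$$
\frac{\tau'}{h}(\xi'-\xi)=V+\xi+\sum_d\rho_d\big(p_d-\psi(v_d)\big).\tag{3.2}
$$

*Proof.* We have $\rho_d'=\rho_d(1-hR_dp_d)$ and $v_d-v_d'=hR_d$. Also, $\psi(v_d')-\psi(v_d)=hR_d\,\psi(v_d')\psi(v_d)\chi[v_d',v_d]$. Therefore,

$$
\rho_d'\psi(v_d')-\rho_d\psi(v_d)=hR_d\,\rho_d\,\psi(v_d')\big(\psi(v_d)\chi[v_d',v_d]-p_d\big).
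$$

Multiplying by $\tau'/h$ and summing over $d$ gives (3.1).

Next, $\bar x'-\bar x=h(\sum_d\rho_dp_d-1)$ and $\tau'(\xi'-\xi)=\bar x'-\bar x+h\xi$. Substituting $1=\sum_d\rho_d\psi(v_d)-V$ gives (3.2). □

The following inequality controls the error caused by the time step and by the estimates.

**Lemma 3.6.** *Let $0<w\le v'\le v$, $\varphi\in[0,1]$ and $\alpha\ge0$, and suppose that $(\varphi-\psi(w))(\alpha-g(w))\ge0$. Then*

$$
(g(v')-\alpha)(\varphi-\psi(v))\le g(v')\big(\psi(w)-\psi(v)\big).
$$

*Proof.* Suppose first that $\varphi\le\psi(w)$ and $\alpha\le g(w)$. Then $0\le g(v')-\alpha\le g(v')$ and $\varphi-\psi(v)\le\psi(w)-\psi(v)$. The last quantity is nonnegative, so the claim follows.

Otherwise, $\varphi\ge\psi(w)$ and $\alpha\ge g(w)$. Then $0\le\varphi-\psi(v)\le1-\psi(v)$, and

$$g(v')-\alpha\le g(v')-g(w)\le g(v')\Big(1-\frac{g(w)}{g(v)}\Big).$$

Let $t=w/v$. The convexity of $\chi$ gives $\chi(w)\le1-t+t\chi(v)$. Using this inequality twice, we obtain

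$$
\begin{aligned}
(1-\psi(v))\Big(1-\frac{g(w)}{g(v)}\Big)&=\psi(v)\psi(w)\,(\chi(v)-1)\,(\chi(w)-t\chi(v))\\
&\le\psi(v)\psi(w)\,(\chi(v)-1)(1-t)\\
&\le\psi(v)\psi(w)\,(\chi(v)-\chi(w))=\psi(w)-\psi(v).\qquad\square
\end{aligned}
$$

**Proposition 3.7.** *Under Assumption 2.2, let $\psi$ be a profile for $\phi$, and let $T>0$ satisfy $V_0\ge0$. Suppose that, for all $d\in\mathcal D$ and all $0<w\le v'<v\le\min\{Mw,R_dT\}$,*

$$
\psi(v)\chi[v',v]\ \ge\ \psi(w)+\frac{\pi_cd_{\max}}{\pi_0d}.\tag{3.3}
$$

*Then $z\ge T$.*

*Proof.* Suppose that $z<T$. By (2.3), $\delta\sum_{j\ge k}\bar x(j)\ge\bar x(k)$, and hence $\tau_k\ge T-z+\bar x(k)$. Consequently, $\xi_k\in(0,1)$ and $\tau_{k+1}/\tau_k=1-\delta\xi_k\in[1-\delta,1]$ for all $k$.

*Step 1: The Lyapunov function.* Let $\kappa:=L\delta/\pi_0$, so that $L\beta d=\kappa R_d$. For $\eta>0$, define

$$
a(\eta):=\sup\Big\{g(w):\ w>0,\ \phi\Big(\frac{\kappa\eta w}{1-\delta}\Big)>\psi(w)\Big\},
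$$

with $\sup\emptyset=0$. The function $a$ is nonincreasing and takes values in $[0,1]$. We claim that

$$
\Big(\phi\Big(\frac{\kappa\eta w}{1-\delta}\Big)-\psi(w)\Big)\big(a(\eta)-g(w)\big)\ge0\qquad\text{for all }\eta,w>0.\tag{3.4}
$$

If the first factor is positive, then $a(\eta)\ge g(w)$ by definition. If it is negative, then (P3) shows that the supremum involves only points smaller than $w$, and (P2) gives $a(\eta)\le g(w)$. This proves (3.4).

We now set

$$
W_k:=V_k+\int_0^{\xi_k}a(\eta)\,d\eta.
$$

Note that $W_0\ge0$ and $W_k\le V_k+\xi_k$.

*Step 2: The increment.* Fix $k$. Let $\bar a\ge0$ be the average of $a$ over the interval with endpoints $\xi$ and $\xi'$, or $a(\xi)$ if the endpoints coincide. Then $W'-W=V'-V+\bar a(\xi'-\xi)$, and Lemma 3.5 gives

$$
\frac{\tau'}{h}(W'-W)=\bar a\,(V+\xi)+\sum_d\rho_dQ_d(\bar a),\tag{3.5}
$$

where

$$
Q_d(\alpha):=g(v_d')\big(\psi(v_d)\chi[v_d',v_d]-p_d\big)+\alpha\big(p_d-\psi(v_d)\big).
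$$

*Step 3: $Q_d(\bar a)\ge0$.* Since $Q_d$ is affine, it suffices to prove $Q_d(a(\eta))\ge0$ for every $\eta$ between $\xi$ and $\xi'$.

Let $\theta:=\tau'/\tau\in[1-\delta,1]$. Since $\xi'=(\bar x'/\bar x)\,\xi/\theta$, it follows from (2.3) that both $\xi$ and $\xi'$ lie in $[(1-\delta)\xi/\theta,\ \Gamma\xi/\theta]$. So does $\eta$. Define

$$
w:=\frac{(1-\delta)R_d\hat x_d}{\eta}=(1-\delta)\,\frac{\hat x_d}{\bar x}\,\frac{\xi}{\eta}\,v_d.
$$

The bounds on $\eta$ and $\hat x_d$ give

$$
\frac{v_d}{M}\le\frac{(1-\delta)\theta}{\omega\Gamma}\,v_d\le w\le\theta v_d=v_d'.
$$

By (2.1), $p_d=\varphi+e$, where

$$
\varphi:=\phi(\kappa R_d\hat x_d)=\phi\Big(\frac{\kappa\eta w}{1-\delta}\Big),\qquad 0\le e\le\frac{\pi_cd_{\max}}{\pi_0d}.
$$

Let $\alpha=a(\eta)$. By (3.4), Lemma 3.6 applies, and we obtain

$$
\begin{aligned}
Q_d(\alpha)&=g(v_d')\psi(v_d)\big(\chi[v_d',v_d]-1\big)-(g(v_d')-\alpha)(\varphi-\psi(v_d))-(g(v_d')-\alpha)\,e\\
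&\ge g(v_d')\big(\psi(v_d)\chi[v_d',v_d]-\psi(w)-e\big).
\end{aligned}
$$

Since $v_d\le R_dT$, this is nonnegative by (3.3).

*Step 4: Conclusion.* If $W_k\ge0$, then $V_k+\xi_k\ge0$, and (3.5) gives $W_{k+1}\ge W_k$. By induction, $V_k\ge-\xi_k$ for all $k$. As $k\to\infty$, we have $\tau_k\to T-z>0$ and $\xi_k\to0$. Therefore,

$$\sum_d\rho_d(\infty)\,\psi\big(R_d(T-z)\big)\ge1.$$

Since $\psi<1$ on $(0,\infty)$, this contradicts part 1 of Lemma 2.4. □

### 3.3. Proofs of the main results

*Proof of Theorem 3.1.* Let $K:=M+\mu\ge1$, $\psi(v):=1/(1+Kv)$ and $T:=\bar x^*/K$. Then (P1) and (P2) hold, and $V_0=0$ by (2.5). The function $w\mapsto1/\phi(bw)-1-Kw$ is convex and vanishes at $0$. Once positive, it stays positive, which is (P3).

Since $\chi[v',v]=K$, condition (3.3) reads

$$
K\ge\frac{1+Kv}{1+Kw}+\frac{\pi_cd_{\max}}{\pi_0d}\,(1+Kv).
$$

The first term is at most $v/w\le M$. Since $Kv\le R_d\bar x^*\le R_d$, the second term is at most $\pi_cd_{\max}\big(1/(\pi_0d)+\beta/\delta\big)\le\mu$. Proposition 3.7 now gives the first inequality of the theorem, and part 2 of Lemma 2.4 gives the second. □

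*Proof of Theorem 3.2.* Let $T:=z^*/2$ and

$$
\psi(v):=\frac{1-e^{-2v}}{2v}=\int_0^1e^{-2vt}\,dt.
$$

Then $V_0=0$ by (2.5). The integral formula shows that $\psi$ is strictly decreasing, convex and log-convex. Moreover, $\chi(v)=v+v\coth v$ satisfies $\chi''(v)=2(v\coth v-1)/\sinh^2v\ge0$, and $g(v)=(1-e^{-2v})/2$. Thus (P1) and (P2) hold. The function $w\mapsto\log\psi(w)-\log\phi(bw)$ is convex and vanishes at $0$, which gives (P3).

To verify (3.3), we use the identity

$$
\psi(w)-\psi(2w)=\frac{(1-e^{-2w})^2}{4w}=w\,\psi(w)^2.
$$

Let $w\le v'<v\le2w$. The convexity of $\chi$, and then that of $\psi$, yield

$$
\psi(v)\chi[v',v]\ge\psi(v)\chi[w,v]=\frac{\psi(w)-\psi(v)}{(v-w)\psi(w)}\ge\frac{\psi(w)-\psi(2w)}{w\,\psi(w)}=\psi(w).
$$

As $\pi_c=0$ and $M\le2$, Proposition 3.7 applies. □

**Remark 3.8.** For a finite number $n$ of nodes, the approximation in [1] multiplies $f_d$ by $n/(n-1)$, and multiplies its second term also by $1-\pi_{d,\mathtt S}\,d/(n-1)$. The above proofs use only that this second term lies between $0$ and $\beta\pi_cd_{\max}\bar x$. Hence both theorems remain valid with $\beta$ replaced by $n\beta/(n-1)$. □

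### 3.4. Tightness of the bounds

We first show that, over the class of all responses, $\bar x^*$ is the correct benchmark for *every* degree distribution.

**Proposition 3.9.** *Under Assumption 2.2, let $\pi_c=0$, $\omega=1$ and $\phi(u)=1/(1+u)$. Then*

$$\limsup_{L\to\infty}\ \limsup_{\epsilon\to0}\ z\le\bar x^*_\circ.$$

*Proof.* Fix $T>\bar x^*_\circ$, and let $\psi(v)=1/(1+v)$, $\kappa=L\delta/\pi_0$ and $y_k:=\kappa\bar x(k)$. Take $L$ so large that $\sum_dm_dR_d\psi(R_dT)\le1-1/\kappa$, and then take $\epsilon\le T/\kappa$. We prove by induction that $y_k\le\tau_k$ and $V_k\le-1/\kappa$. Both hold at $k=0$.

Suppose that they hold at time $k$. We have $p_d=1/(1+R_dy)$ and $h=\delta y/\kappa$, so that

$$
y'+h=y\Big(1-\delta+\frac\delta\kappa+\delta\sum_d\frac{\rho_d}{1+R_dy}\Big).
$$

The right-hand side is increasing in $y$. It is therefore at most $\tau(1+\delta/\kappa+\delta V)\le\tau$, which gives $0<y'\le\tau'$. Since $p_d\ge\psi(v_d)$ and $\chi[v_d',v_d]=1$, identity (3.1) gives $V'\le V$.

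Thus $\tau_k>0$ for all $k$, and $z\le T$. □

Next, we consider the *degree-blind rule*

$$
\pi_{d,\mathtt S}(k)=\pi_0\,\phi(L\beta d_0\bar x(k)),\qquad\pi_{d,\mathtt X}=0\qquad(d\in\mathcal D),\tag{3.6}
$$

where $d_0\ge1$ is fixed and $\phi$ is given by (2.2). For a large loss, its final size is at most the disease-induced herd immunity level of [11, 12]. The following precise statement is proved in Appendix A.

**Proposition 3.10.** *Consider (2.1) under (3.6), with $\beta\pi_0d_{\max}\le1$. If $H>0$ satisfies $\sum_dm_dR_de^{-R_dH}<1$, then*

$$
\limsup_{L\to\infty,\ \epsilon\to0}z\le\sum_dm_d\big(1-e^{-R_dH}\big).
$$

When $\mathcal D=\{d_0\}$, the rule (3.6) is the QRE with isolation, and Proposition 3.10 gives $\limsup z\le1-1/R_0$. Moreover, $R_0=-\log(1-z^*_\circ)/z^*_\circ$, so $(1-1/R_0)/z^*_\circ\to1/2$ as $R_0\downarrow1$. For fixed $\delta<1/4$, the condition $M\le2$ holds when $R_0$ is close to $1$. Therefore, *the constant $1/2$ in Theorem 3.2 is optimal for every $\lambda\in(0,\infty]$.*

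## 4. Impacts of Degree Heterogeneity and Asymptotic Carriers of Infection

Throughout this section, $\omega=1$, $\mathcal D=\{1,D\}$ and $m_D=m:=1/D$. We refer to the nodes of degree $D$ as hubs.

### 4.1. Selfish versus degree-blind distancing

The next result shows that Theorem 3.2 does not follow from herd immunity alone.

**Proposition 4.1.** *Let $\lambda=\infty$, $c>1$ and $\beta=\delta\le1/D$, so that $R_d=d$ and $R_0=2-1/D$. Then, as $D\to\infty$:*

1. *at the QRE, both $\liminf_{\epsilon\to0}\inf_{L\ge0}z$ and $\limsup_{\epsilon\to0}\sup_{L\ge0}z$ equal $(1+o(1))\sqrt{2/D}$;*
2. *under the degree-blind rule, $\limsup_{L\to\infty,\,\epsilon\to0}z\le(1+\log D)/D$.*

*Proof.* By (2.5), $z^*_\circ-1+e^{-z^*_\circ}\le m$. Hence $z^*_\circ\le(1+o(1))\sqrt{2m}$, and the upper bound in part 1 follows from part 3 of Lemma 2.4.

For the lower bound, let $D\ge3$ and $\vartheta:=1/(L\beta)\in(0,\infty]$. If $\bar x\le\vartheta/D$, then $\bar x'\le\Gamma\bar x\le2\bar x<\vartheta$. If $\bar x>\vartheta/D$, then the hubs are inactive and $\bar x'<\bar x$. Hence, once $\bar x(k)<\vartheta$, this remains true, and susceptible nodes of degree $1$ activate with probability $1$ from then on.

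While $\bar x\ge\vartheta$, we have $\bar x'\le(1-\delta/2)\bar x$. These initial steps therefore contribute at most $2\epsilon$ to the sum in (2.4), and so $s_1(\infty)\le e^{2\epsilon-z}$.

Let $u:=1-(1-m)s_1(\infty)$. Part 1 of Lemma 2.4 gives $s_D(\infty)\le u$. Therefore,

$$
z=u-ms_D(\infty)\ge(1-m)u\ge(1-m)\big(1-(1-m)e^{2\epsilon-z}\big).
$$

We now use $e^{-z}\le1-z+z^2/2$. Every limit point of $z$ as $\epsilon\to0$, with $L$ varying arbitrarily, satisfies $z^2/2+2mz\ge m(1-m)$. This proves part 1.

For part 2, we apply Proposition 3.10 with $H=(\log D)/D$. Its hypothesis holds because $(1-m)e^{-H}+m<1$, and its bound is at most $H+m$. □

On this network, a large loss makes the peak arbitrarily low under either rule, by Lemma 2.5. Yet selfish activation averts a fraction $o(1)$ of the infections, while the degree-blind rule averts a fraction $1-o(1)$.

### 4.2. Asymptomatic carriers

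In the A-SAIR model of [1], asymptomatic nodes behave as susceptible nodes. If symptoms never appear ($\nu=0$ in the notation of [1]), the closed loop is (2.1) with

$$
\pi_{d,\mathtt X}(k)=\pi_{d,\mathtt S}(k)=\pi_0\,\phi(L\beta d\,\bar x(k)),\tag{4.1}
$$

where $\pi_0$ and $\phi$ are given by (2.2). The caution of a hub now protects others as well, and no analogue of Corollary 3.3 holds.

**Proposition 4.2.** *Consider (2.1) under (4.1), with $\lambda\in(0,\infty]$, $D\ge256$, $\delta\le1/D$ and $\beta\pi_0=\delta/8$. Then $z_0\ge1/17$ for every seed, while*

$$\limsup_{L\to\infty,\ \epsilon\to0}z\le2D^{-1/3}.$$

*Proof.* Note that $f_d\le1/4$. Let $\bar s(k):=\sum_dm_ds_d(k)$.

First, let $L=0$, and write $z_D:=\delta\sum_kx_D(k)=1-s_D(\infty)$. We have $f_D\ge\delta D\bar x/8$, and $f_d\ge\delta x_D/8$ for both degrees. Summing the new infections over time gives

$$
z_D\ge\frac{(1-z_D)Dz_0}{8},\qquad z_0\ge\frac{(1-z_0)z_D}{8}.
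$$

Hence $(1-z_0)(1-z_D)\le64/D\le1/4$, so that $z_0\ge1/2$ or $z_D\ge1/2$. In the latter case, the second inequality gives $z_0\ge1/17$.

Now let $L>0$. By Lemma 2.5, $\bar x(k)\le\zeta:=\max\{\epsilon,C/L\}$, and hence $x_D(k)\le D\zeta$. Let $b_k:=\beta D\pi_{D,\mathtt S}(k)\le\delta D/8$. The mass of infections caused at time $k$ by the activation of infected hubs is

$$J_k:=\bar s(k)\,m\,b_kx_D(k)\le\delta x_D(k)/8.$$

Define $q(0)=0$ and $q(k+1)=(1-\delta)q(k)+J_k$. Then $q(k)\le\bar x(k)$, and consequently

$$
x_D'\ge(1-\delta)x_D+b_ks_Dq,\qquad q'\le(1-\delta)q+mb_kx_D.
$$

Let $E_k:=\sqrt m\,x_D(k)-\sqrt{s_D(k)}\,q(k)$. As $s_D$ is nonincreasing, these inequalities give

$$E_{k+1}\ge\big(1-\delta-b_k\sqrt{ms_D(k)}\big)E_k.$$

The coefficient is positive and $E_0\ge0$. Thus $E_k\ge0$ for all $k$.

Let $\sigma:=D^{-1/3}$, and let $k_1\le\infty$ be the first time with $s_D(k)<\sigma$. Since $\delta\sum_kx_D(k)\le1$, we have

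$$\delta\sum_{k<k_1}q(k)\le\sqrt{m/\sigma}=\sigma.$$

If $k_1$ is finite, then also

$$
\delta\sum_{k\ge k_1}q(k)=q(k_1)+\sum_{k\ge k_1}J_k\le\zeta+\frac{x_D(k_1)+s_D(k_1)}{8}\le\zeta+\frac{D\zeta+\sigma}{8}.
$$

Therefore $\sum_kJ_k=\delta\sum_kq(k)\le9\sigma/8+D\zeta$.

The new infections among nodes of degree $1$ at time $k$ are at most $\delta\bar x(k)/4+J_k$, and the hubs have total mass $m\le\sigma/8$. Hence $z\le\epsilon+z/4+5\sigma/4+D\zeta$. The claim follows as $\zeta\to0$. □

## 5. Discussion and Conclusion

We have shown that selfish activation acts very differently on the peak and on the final size of the mean-field A-SIR epidemic. When infected nodes isolate and the time step is moderate, a large loss lowers the peak without limit, but at least half of the classical final size remains. Under exact information and short time steps, the SIS endemic prevalence is the lowest final size that any response can reach. Several questions remain open.

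- Theorem 3.1 allows $\pi_c>0$, but its benchmarks assume isolation, and it is informative only when $\mu$ is not large. We do not know whether $z/z_0$ has a universal lower bound for every penalty $c$.
- We do not know whether the condition $M\le2$ in Theorem 3.2, or the factor $1-\delta$ in Corollary 3.3, can be removed.
- Proposition 4.2 treats infections that never become symptomatic. The largest fraction that can be averted for a given rate of symptom onset is unknown.
- Our bounds concern the mean-field dynamics. In a finite population, the infection can die out by chance when prevalence is held very low, so the bounds need not transfer uniformly in $L$.

## Appendix A. Omitted proofs

### A.1. Proof of Lemma 2.4

*Part 1.* Since $\bar x(k)\to0$ and $\phi$ is continuous at $0$, we have $\pi_{d,\mathtt S}(k)\to\pi_0$. Therefore,

$$\liminf_{k\to\infty}\frac{\bar x(k+1)}{\bar x(k)}\ge1-\delta+\delta\sum_d\rho_d(\infty).$$

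A positive sequence that tends to zero cannot have this limit inferior greater than $1$.

*Part 2.* We use the inequality $1-e^{-2v}\le2v/(1+v)$ for $v\ge0$, with $v=R_dz^*/2$. The first equation in (2.5) then gives $\sum_d\rho_d(0)/(1+R_dz^*/2)\ge1$. Hence $z^*/2\le\bar x^*$.

*Part 3.* If $L=0$, then

$$s_d(\infty)=s_d(0)\prod_k\big(1-\delta R_d\bar x(k)\big)\le s_d(0)e^{-R_dz_0}.$$

By (2.4), $z_0\ge\sum_dm_ds_d(0)(1-e^{-R_dz_0})$. Since $z_0>0$, this implies $z_0\ge z^*$.

For any $L$, we have $f_d(k)\le\delta R_d\bar x(k)$, $\bar x(k)\le z\le1$ and $\delta R_d\le1$. Bernoulli's inequality gives $1-\delta R_d\bar x(k)\ge(1-\delta R_dz)^{\bar x(k)/z}$. Therefore $s_d(\infty)\ge s_d(0)(1-\delta R_dz)^{1/\delta}$. Moreover, for $0\le y\le1/\delta$,

$$
1-(1-\delta y)^{1/\delta}=\int_0^y(1-\delta u)^{1/\delta-1}\,du\le\frac{1-e^{-(1-\delta)y}}{1-\delta}.
$$

Substituting in (2.4), we find that $Y:=(1-\delta)z$ satisfies $Y\le\epsilon+\sum_dm_d(1-e^{-R_dY})$. Every limit point of $Y$ as $\epsilon\to0$ is therefore at most $z^*_\circ$, however $L$ varies. □

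### A.2. Proof of Lemma 2.5

By (2.1),

$$\bar x(k+1)\le\big(1-\delta+2\beta d_{\max}\,\phi(L\beta\bar x(k))\big)\bar x(k).$$

Choose $u_*>0$ with $2\beta d_{\max}\phi(u_*)\le\delta$. If $L\beta\bar x(k)\ge u_*$, then $\bar x(k+1)\le\bar x(k)$. Otherwise, $\bar x(k+1)\le(1+2\beta d_{\max})u_*/(L\beta)$. The claim follows with $C=(1+2\beta d_{\max})u_*/\beta$. □

### A.3. Proof of Proposition 3.10

By Lemma 2.5, $\bar x(k)\le\zeta:=\max\{\epsilon,C/L\}$. We may assume that $R_d\zeta<1$ for all $d$. Let $b_k:=\delta\bar x(k)\phi(L\beta d_0\bar x(k))\le\zeta$, so that

$$s_d(k)=(1-\epsilon)\prod_{j<k}(1-R_db_j).$$

Let $k_1\le\infty$ be the first time with $\sum_{j<k}b_j\ge H$. Then $\sum_{j<k_1}b_j\le H+\zeta$, and the inequality $1-u\ge e^{-u/(1-u)}$ for $u\in[0,1)$ gives

$$
s_d(k_1)\ge(1-\epsilon)\exp\Big(-\frac{R_d(H+\zeta)}{1-R_d\zeta}\Big).
$$

Let $N$ be the mass of new infections from time $k_1$ on, with $N=0$ if $k_1=\infty$. For $k\ge k_1$, we have $\sum_d\rho_d(k)\le r:=\sum_dm_dR_de^{-R_dH}<1$. Therefore,

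$$N\le r\,\delta\sum_{k\ge k_1}\bar x(k)=r\big(\bar x(k_1)+N\big),$$

and so $N\le r\zeta/(1-r)$. Since $z=1-\sum_dm_ds_d(k_1)+N$, the claim follows as $\zeta\to0$. □
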